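# Exact Reachability Control of Linear Systems with Disturbances Can Depend on the Axioms of Set Theory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finite abstractions yield controllers for linear systems with disturbances once the specification is tightened by a margin. This paper determines what happens without a margin, for the task of steering the state into a closed convex polytope while keeping it in another. For rational data and a rational sampling period, the set of controllable states is inductive in the sense of descriptive set theory. Conversely, for sampling periods at most 1, asymptotically stable systems with rational matrices and polytopes encode every inductive subset of the Cantor set. Hence one such system has a non-projective controllable set and, if ZFC is consistent, a rational initial state whose controllability is independent of ZFC. Another instance has a controller but no projective one. A third, with three control stations, has a decentralized controller if and only if the continuum hypothesis holds. The state constraint can be dropped if asymptotic stability is weakened to Lyapunov stability.

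## I. Introduction

The formal design of a control system starts from a plant and a temporal logic specification, and seeks a controller under which every trajectory meets the specification. The usual tool is a finite abstraction. Tabuada and Pappas [2] showed that this tool loses nothing for controllable discrete-time linear systems with suitable predicates. Zhang, Zhu and Yang [1] isolate the two properties behind that success:

*(TP-1) The plant has a controller exactly when its finite abstraction has one.*

*(TP-2) A controller found on the abstraction can be turned into one for the plant.*

They observe that both properties fail for Pola and Tabuada's approximate abstractions of systems with disturbances (see [3]). For stable linear systems they recover a form of (TP-2) by tightening the predicates. Their theorem asserts that a controller exists, and they close by asking how to construct it. Liu [4] later proved that, for a given sampling period, abstraction is complete up to margins in the predicates and in the disturbance bound.

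These results leave open how far the *exact* problem is from a finite one, and whether a controller that exists can always be constructed. We answer both questions for the classical task of reaching a target under state constraints [5], [6], written $P\,\mathbf U\,Q$ in temporal logic. In our examples the plant is continuous-time, linear and asymptotically stable, and its matrices are rational. The sets $P$ and $Q$ and both input sets are closed convex rational polytopes. The sampling period is any number in $(0,1]$. Independence and consistency statements assume that ZFC is consistent.

1. Controllable sets can encode any inductive set, and for rational periods they are always inductive (Theorem 1). For one fixed plant and task, every sentence of second-order arithmetic is equivalent to the controllability of a rational state computed from it. Controllability of one such state is independent of ZFC (Corollary 1).
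2. There is an instance that has a controller but no projective one. It is consistent with ZFC that none of its controllers is definable from ordinals and reals. With only dependent choice, it is consistent that it has no controller (Theorem 2).
3. There is an instance with three control stations that has a decentralized controller if and only if the continuum hypothesis holds (Theorem 3).

The same results hold for plain reachability of a polytope, with a Lyapunov stable plant.

These conclusions are stronger than algorithmic undecidability. A reduction from the halting problem gives instances that ZFC cannot settle, but their answers are still facts about natural numbers. Here the answer differs between two models of set theory with the *same* natural numbers, and hence the same finite abstractions.

Earlier lower bounds for linear systems concern algorithms. Fijalkow et al. [7] prove undecidability of discrete-time reachability for nonconvex control sets, and Positivity-hardness for convex ones. Dantam and Pouly [8] prove Skolem-hardness in continuous time. Computability in pursuit games is studied in [9]. The closest work is Platzer's [10], which relates winning regions of *hybrid* games to inductive definability. Those games have discrete choices, tests and assignments built in. Set-theoretic independence is also known for context-free games [11] and for learnability [12].

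Our passage from inductive definitions to discrete games adapts known ideas: the game reading of induction [13], [14] and the storage of stacks in Cantor sets [15], [16]. The set-theoretic ingredients are due to Lévy [17] and Sierpiński [18]. The new step is to realize an infinite game with exact real moves in a single linear differential equation, with convex input sets and one convex target.

Section II fixes the terminology. Section III turns inductive definitions into polyhedral games, and Section IV turns these games into linear systems. Section V derives the three theorems, and Section VI discusses their limits.

## II. Preliminaries

### A. Notation

We write $\|\cdot\|$ for the maximum norm, $x[j]$ for the $j$-th entry of a vector or sequence, and $Y^+$ for the set of nonempty finite sequences over $Y$. A *rational polytope* is a bounded set defined by finitely many non-strict linear inequalities with rational coefficients. A complex variable stands for two real ones.

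The middle-thirds Cantor set is denoted by $\mathcal C$. We identify a bit sequence $\alpha$ with the point $\sum_{j\ge1}2\alpha[j]3^{-j}$ of $\mathcal C$. Through a computable pairing of indices, each $\alpha\in\mathcal C$ also codes a sequence $(\alpha)_1,(\alpha)_2,\dots$ of points of $\mathcal C$.

### B. Linear systems and their controllers

We consider systems
$$\Sigma:\ \dot x=\mathbf Ax+\mathbf Bu+\mathbf Gv,\qquad x\in\mathbb R^n,\ u\in U,\ v\in V,$$
with rational matrices and rational polytopes $U$ and $V$. The control $u$ and the disturbance $v$ are measurable, and signals that agree almost everywhere are identified. Let $A_\tau$ and $B_\tau$ be the sets of controls and disturbances on $[0,\tau]$, with the $L^1$ topology.

A trajectory satisfies $P\,\mathbf U\,Q$ if there is $t\ge0$ with $x(t)\in Q$ and $x(s)\in P$ for all $s<t$. A polytope is a conjunction of negated open half-spaces, so this is an LTL$_{-X}$ formula with the trajectory semantics of [1].

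**Definition 1.** A *problem* is a triple $\Pi=(\Sigma,P,Q)$, where $Q$ is a rational polytope and $P$ is a rational polytope or $\mathbb R^n$.

- It is *stable* if $\mathbf A$ is Hurwitz and $P,Q$ lie in a cube $X$, centered at $0$, that is invariant under all inputs.
- It is *unconstrained* if $P=\mathbb R^n$ and $\sup_{t\ge0}\|e^{\mathbf At}\|<\infty$.

**Definition 2.** A *$\tau$-controller* is a function $f:(\mathbb R^n)^+\to A_\tau$, as in [1]. On $[k\tau,(k+1)\tau)$ it applies
$$u(t)=f\big(x(0),x(\tau),\dots,x(k\tau)\big)(t-k\tau).$$
A *causal controller* is a map from disturbances to controls such that, for every $t$, disturbances agreeing on $[0,t]$ give controls agreeing on $[0,t]$.

A controller *solves $\Pi$ from $x_0$* if the trajectory from $x_0$ satisfies $P\,\mathbf U\,Q$ for every disturbance. The sets of states from which some $\tau$-controller, or some causal controller, solves $\Pi$ are denoted by $W_\tau(\Pi)$ and $W(\Pi)$.

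For a given initial state, a $\tau$-controller induces a causal one. Hence $W_\tau(\Pi)\subseteq W(\Pi)$.

### C. Inductive sets

Let the variables $\alpha_1,\alpha_2,\dots$ range over $\mathcal C$, and let $Z$ denote a subset of $\mathcal C$. Formulas are given by
$$\psi::=H_\mu(\bar\alpha)\mid\neg H_\mu(\bar\alpha)\mid Z(\alpha_j)\mid\psi\wedge\psi\mid\psi\vee\psi\mid\exists\alpha_j\,\psi\mid\forall\alpha_j\,\psi .$$
Here $H_\mu(\bar\alpha)$ says that Turing machine $\mu$ halts with the finite tuple of oracles $\bar\alpha$.

The formulas without $Z$ are a presentation of second-order arithmetic, with effective translations in both directions. Indeed, a natural number can be coded by the position of the first 1 in a nonzero sequence. Sets defined by these formulas with parameters in $\mathcal C$ are *projective*. They include all Borel and analytic sets. A function is projective if its graph is.

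**Definition 3** (cf. [13]). An *inductive definition* is a pair of formulas $(\theta,\Phi)$, where $\Phi$ has no free variable other than $\alpha_1$. Let $S_\Phi$ be the least fixed point of the monotone operator $Z\mapsto\{\alpha:\Phi(\alpha;Z)\}$. The relation defined by $\theta$ with $Z=S_\Phi$ is called *inductive*. A subset of $\mathbb R^n$ is inductive if its set of codes is, under the usual coding of vectors by rational approximations.

Enumerate the $Z$-free formulas effectively as $\psi_1,\psi_2,\dots$, and put
$$\mathit{Tr}=\{0^l1\alpha:\ l\ge1,\ \psi_l\text{ holds when }\alpha_j=(\alpha)_j\text{ for all }j\}.$$

**Lemma 1.** $\mathit{Tr}=S_\Phi$ for some $\Phi$, and $\mathit{Tr}$ is not projective.

*Proof.* Let $\Phi$ state Tarski's truth clauses. It evaluates $H_\mu$ and $\neg H_\mu$ through a universal machine. For connectives and quantifiers it refers to $Z$ at the immediate subformulas, and all these references are positive. By induction on formulas, the only fixed point is $\mathit{Tr}$.

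Every projective subset of $\mathcal C$ is a continuous preimage of $\mathit{Tr}$. The levels of the projective hierarchy are closed under continuous preimages and increase strictly [19]. Hence $\mathit{Tr}$ belongs to no level. ∎

### D. Facts from set theory

**Convention.** *We argue in ZFC. Every independence or consistency statement assumes that ZFC is consistent.*

We use the following standard facts [19], [20]. Here $L[\alpha]$ is the constructible universe relative to $\alpha$, and $L=L[0]$.

(S1) The relation $\gamma\in L[\alpha]$ on $\mathcal C$ is definable in second-order arithmetic. The model $L$ satisfies ZFC and "every real is in $L$".

(S2) Adding Cohen reals to a model of ZFC gives a model of ZFC with the same natural numbers and with new reals. A real definable in the extension from elements of the ground model belongs to the ground model.

(S3) If $\omega_1$ Cohen reals are added to $L$, then each real of the extension lies in some $L[\alpha]$, $\alpha\in\mathcal C$, over which the extension is again obtained by adding Cohen reals.

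(S4) The inner model $L(\mathbb R)$ contains all reals and satisfies ZF with dependent choice (DC). Each of its elements is definable from ordinals and a real.

(S5) The continuum hypothesis (CH) is independent of ZFC. It can be forced without adding reals.

## III. Polyhedral games and inductive sets

From now on, $M=10^4$ and $I=[-M,M]$.

### A. Games and programs

**Definition 4.** A *polyhedral game* $\Gamma$ consists of integers $q,d\ge1$, a union $R=R_1\cup\dots\cup R_N$ of rational polytopes in $I^{q+d}\times I^d$, and a rational polytope $\mathcal G\subseteq I^{q+d}$.

Play starts at a position $p_0\in I^{q+d}$. In round $k\ge1$, Environment announces $m_k\in I^q$, and Controller chooses $a_k$ with $(p_{k-1},a_k)\in R$. The new position is $p_k=(m_k,a_k)$. Controller wins if and only if the play reaches $\mathcal G$.

A position is *winning* if Controller can force a win while choosing each $a_k$ before seeing $m_k$. It is *weakly winning* if Controller can force a win when $m_k$ is seen first and is restricted to $\mathcal C^q$.

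We describe games by *programs*. A program has finitely many registers with values in $I$ and finitely many locations, one of which is the goal. Every other location carries one of two instructions.

- A *read* lets Environment overwrite one register, and passes to a fixed location.
- A *choice* offers finitely many rules. A rule consists of a next location and a rational polytope relating the old and new register contents. Controller picks a rule and new contents that it allows.

Registers not mentioned in a rule are unchanged. For $E\subseteq I$, a configuration is *won against $E$* if Controller can force the goal when all values read lie in $E$.

**Lemma 2.** From a program and $q\ge1$ one can compute a polyhedral game, in which $a$ lists the location and the registers, such that for every configuration $a$ and every $m\in I^q$:

1. if $a$ is won against $I$, then $(m,a)$ is winning;
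2. if $(m,a)$ is weakly winning, then $a$ is won against $\mathcal C$.

*Proof.* Code locations by distinct rationals in $[0,1]$, and let $\mathcal G$ consist of the positions at the goal. Each rule gives a polytope $R_j$ that ignores $m$. A read takes two rounds. In the first, the only legal move changes the location to a fresh one. In the second, the only legal move copies the first entry of the preceding announcement into the register and passes to the next location.

Thus an announcement matters only when it is made in the first round of a read, where Controller has no choice. This gives (1). For (2), supply the game strategy with the announcement $(c,0,\dots,0)$ when $c$ is read, and with $0$ in all other rounds. ∎

### B. Evaluating formulas

**Lemma 3.** There are programs $\mathrm{Out}(c)$, $\mathrm{In}(c)$ and $\mathrm{Halt}_\mu(\bar c)$ with the following properties, for both $E=I$ and $E=\mathcal C$ and any initial contents of their scratch registers.

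1. $\mathrm{Out}(c)$ is won against $E$ if and only if $c\notin\mathcal C$.
2. $\mathrm{In}(c)$ is won against $E$ if and only if $c\in\mathcal C$.
3. For arguments in $\mathcal C$, $\mathrm{Halt}_\mu(\bar c)$ is won against $E$ if and only if $H_\mu(\bar c)$ holds.

*Proof.* To *pop* $c$ is to use one of the rules
$$0\le c\le\tfrac13,\ c:=3c\qquad\text{and}\qquad \tfrac23\le c\le1,\ c:=3c-2 .$$
At most one applies, and the next location records whether bit 0 or bit 1 was popped. A number can be popped forever exactly when it lies in $\mathcal C$.

(1) Controller pops $c$ any number of times, and then chooses $b\in[0,1]$ subject to one of
$$b\le -c,\qquad b\le c-1,\qquad b\le\min\{c-\tfrac13,\ \tfrac23-c\}.$$
Controller may then double $b$ repeatedly while $b\le1$, and may enter the goal when $b\ge1$. This succeeds exactly when a positive $b$ can be chosen, that is, when $c\notin\mathcal C$.

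(2) Environment supplies $b$ by a read. Controller may run $\mathrm{Out}(b)$, enter the goal if $b=0$, or start a loop. The loop pops $c$, then pops $b$, and enters the goal when a 1 is popped from $b$. If $c\in\mathcal C$, one of the three options wins. If $c$ admits only $l$ pops, then $b=0^l10^\omega$ defeats all three.

(3) The assignment $c:=(c+2j)/3$ pushes the bit $j$. Thus a register holding a point of $\mathcal C$ is a stack, and two stacks form a tape [15], [16]. Copy the arguments to scratch stacks, set the remaining stacks to $0$, and simulate $\mu$. The simulation is deterministic, and it enters the goal when $\mu$ halts. ∎

**Proposition 1.** From $(\theta,\Phi)$ one can compute a program with a register for each variable and an entry location for each subformula $\psi$, with the following property. At the entry of $\psi$, with all variable registers in $\mathcal C$, these statements are equivalent:

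1. $\psi$ holds with $Z=S_\Phi$;
2. the configuration is won against $I$;
3. the configuration is won against $\mathcal C$.

*Proof.* First replace $\neg H_\mu(\bar\alpha)$ by $\forall\beta\,(\beta=0\vee H_{\mu'}(\bar\alpha,\beta))$. The machine $\mu'$ finds the position $l$ of the first 1 in $\beta$, and halts exactly if $\mu$ has not halted within $l$ steps. We treat $\beta=0$ as a new atom.

To let Environment choose between two locations, read a scratch value $b$. Allow passage to the first location if $b\le\frac12$ and to the second if $b\ge\frac12$. The subformulas are now implemented as follows.

| Subformula | Program at its entry |
|---|---|
| $H_\mu(\bar\alpha)$ | Run $\mathrm{Halt}_\mu(\bar\alpha)$. |
| $\beta=0$ | Enter the goal if $\beta=0$. |
| $\psi\vee\psi'$ | Controller chooses an entry. |
| $\psi\wedge\psi'$ | Environment chooses an entry. |
| $\forall\alpha_j\,\psi$ | Read $\alpha_j$. Controller chooses $\psi$ or $\mathrm{Out}(\alpha_j)$. |
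| $\exists\alpha_j\,\psi$ | Controller sets $\alpha_j\in[0,1]$. Environment chooses $\psi$ or $\mathrm{In}(\alpha_j)$. |
| $Z(\alpha_j)$ | Set $\alpha_1:=\alpha_j$ and go to the entry of $\Phi$. |

(1)⇒(2). Call $Z\subseteq\mathcal C$ *good* if the entry of $\Phi$ is won against $I$ whenever $\alpha_1\in Z$ and the other variables lie in $\mathcal C$. By structural induction and Lemma 3, every subformula that is true under a good $Z$ is won against $I$. So the operator defined by $\Phi$ preserves goodness. The empty set and unions of good sets are good. Transfinite iteration therefore shows that $S_\Phi$ is good.

(2)⇒(3) is immediate.

(3)⇒(1). Suppose that $\psi$ is false. Environment selects false conjuncts and counterexamples to universal formulas, and selects $\mathrm{In}$ whenever a proposed witness is outside $\mathcal C$. At a false $Z(\alpha_j)$, the formula $\Phi(\alpha_j)$ is also false, because $S_\Phi$ is a fixed point. Thus the play either passes through false subformulas forever or enters a test that Controller cannot win. ∎

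## IV. Transforming games into linear systems

Fix a polyhedral game $\Gamma$. A linear plant has no mechanism for testing a disjunction, for holding a register fixed, or for checking a move when it is made. We provide these by three devices.

- An oscillator visits finitely many extreme points in turn, and the target tests a different polytope at each. The use of a strictly convex curve to keep discrete cases apart also appears in Monniaux [21].
- The target compares two weighted integrals of the inputs. Against a disturbance that minimizes its own integral, this forces the controller to leave its registers unchanged on prescribed intervals.
- The disturbance can escape the target forever, but only by a slow maneuver. The controller wins during this maneuver if its latest move was legal.

### A. The plant and the target

The state is $x=(\xi,w,y,r,\sigma,\omega,z)$, where $\xi,\omega\in\mathbb C$, $w\in\mathbb R^d$, $y=(y^m,y^a)\in\mathbb R^q\times\mathbb R^d$, $r\in\mathbb R^q$ and $\sigma,z\in\mathbb R$. The system $\Sigma_\Gamma$ is
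$$
\begin{aligned}
\dot\xi&=i\xi,\qquad \dot w=u_1,\qquad \dot y=u_2,\\
\dot r&=-2r+v_1,\qquad \dot z=-z+v_0,\\
\dot\sigma&=-2\sigma+\tfrac12(h_1-g_1)+\tfrac12(h_2-g_2),\\
\dot\omega&=(-2+i)\omega+(h_1-g_1)-(h_2-g_2).
\end{aligned}\tag{1}
$$
The control is $(g_1,g_2,u_1,u_2)$ and the disturbance is $(h_1,h_2,v_0,v_1)$. They range over the polytopes
$$
\begin{aligned}
U:&\quad g_j\in[0,1],\quad \|u_j\|\le2Mg_j\quad(j=1,2),\\
V:&\quad h_1,h_2\in[0,1],\quad v_0\in[0,35],\quad\|v_1\|\le2Mh_1 .
\end{aligned}
$$

For a position $p$, let $x_p$ be the state with $\xi=1$, $y=p$ and all other entries zero. Along every trajectory from $x_p$,
$$\xi(t)=e^{it},\quad\|r\|\le M,\quad|\sigma|\le1,\quad|\omega|\le1,\quad0\le z\le35.\tag{2}$$

Put $D(x)=\sigma+\operatorname{Im}(\bar\xi\omega)$. Let $t_0=0$, and let $t_j=\pi+2\arctan\frac1{8j}$ for $1\le j\le N+1$. The latter numbers are distinct and lie in $(\pi,\pi+\frac14)$. The points $e^{it_j}=-(8j+i)/(8j-i)$ have rational coordinates. Define subsets of the cube $[-M,M]^n$ by
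$$
\begin{array}{lllll}
Q_0: & \xi=1, & D\ge0, & 5\le z\le34, & \|y^m-r\|\le4MD,\ \ y^a=w;\\
Q_j\ (1\le j\le N): & \xi=e^{it_j}, & D\ge0, & 5\le z\le34, & (y,w)\in R_j;\\
Q_{N+1}: & \xi=e^{it_{N+1}}, & D\ge0, & z\le34, & y\in\mathcal G.
\end{array}
$$
For fixed rational $\xi$, the function $D$ is linear with rational coefficients. So these sets are rational polytopes, and so is
$$Q=\operatorname{conv}(Q_0\cup\dots\cup Q_{N+1}).$$
Since $e^{\mathbf At}$ is bounded, $\Pi_\Gamma=(\Sigma_\Gamma,\mathbb R^n,Q)$ is an unconstrained problem.

**Lemma 4.** Along a trajectory from $x_p$, we have $x(t)\in Q$ if and only if $x(t)\in Q_j$ for some $j$. In that case $t\equiv t_j\pmod{2\pi}$.

*Proof.* A point of $Q$ is a convex combination of points taken from different $Q_j$. Its $\xi$-entry is the same combination of the distinct points $e^{it_j}$. This has modulus 1 only if a single weight is nonzero. ∎

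Next let $\rho_1(t)=\frac12-\sin t$ and $\rho_2(t)=\frac12+\sin t$. Let $g_j^*$ equal 1 where $\rho_j<0$, and 0 elsewhere. Modulo $2\pi$, we have $g_1^*=1$ on $(\frac\pi6,\frac{5\pi}6)$ and $g_2^*=1$ on $(\frac{7\pi}6,\frac{11\pi}6)$. Since $\frac\pi6>\frac12$,
$$g_1^*=g_2^*=0\ \text{ on }[T-\tfrac12,T+\tfrac12]\ \text{ for every }T\in\pi\mathbb Z.\tag{3}$$
For a signal $g$ with values in $[0,1]^2$, put
$$J_g(t)=\int_0^te^{-2(t-s)}\sum_{j=1}^2\rho_j(s)\big(g_j(s)-g_j^*(s)\big)\,ds .$$

**Lemma 5.** Each summand in this integral is nonnegative, and $J_g(t)=0$ if and only if $g=g^*$ almost everywhere on $[0,t]$. Along a trajectory from $x_p$,
$$D(x(t))=J_h(t)-J_g(t).$$

*Proof.* We have $\rho_j(g_j-g_j^*)=|\rho_j|\,|g_j-g_j^*|$, and $\rho_j$ has isolated zeros. This proves the first assertions. With $\Delta_j=h_j-g_j$, solving (1) gives
$$
\begin{aligned}
\sigma(t)&=\int_0^te^{-2(t-s)}\,\tfrac12(\Delta_1+\Delta_2)\,ds,\\
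\operatorname{Im}\big(e^{-it}\omega(t)\big)&=-\int_0^te^{-2(t-s)}(\Delta_1-\Delta_2)\sin s\,ds .
\end{aligned}
$$
The sum is $\int_0^te^{-2(t-s)}(\rho_1\Delta_1+\rho_2\Delta_2)\,ds$, as required. ∎

### B. From strategies to controllers

**Lemma 6.** If $p$ is winning and $0<\tau\le1$, then $x_p\in W_\tau(\Pi_\Gamma)$.

*Proof.* The controller always applies $g=g^*$. Hence $D=J_h\ge0$ for every disturbance. It simulates a play from $p_0=p$, following a winning strategy and maintaining $y(2\pi k)=p_k$. If $p_k\notin\mathcal G$, it acts as follows in the next period.

1. During $2\pi k+[\frac\pi3,\frac{2\pi}3]$ it moves $w$ at constant velocity to the strategy's next move $a_{k+1}$.
2. At the first sampling instant $s_k$ in $2\pi k+[\pi,\pi+1]$ it defines
$$m_{k+1}=e^{-2(T-s_k)}r(s_k)\in I^q,\qquad T=2\pi(k+1).$$
3. During $2\pi k+[\frac{4\pi}3,\frac{5\pi}3]$ it moves $y$ at constant velocity to $p_{k+1}=(m_{k+1},a_{k+1})$.

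At all other times $u_1=u_2=0$. Each move covers a distance at most $2M$ in time $\frac\pi3>1$, while the corresponding $g_j^*$ equals 1. So the control lies in $U$. Since $\pi+1<\frac{4\pi}3$, only samples already taken are used, and we have a $\tau$-controller. By (2), the state stays in $[-M,M]^n$.

On $[s_k,T]$ we have $g_1^*=0$ and $\rho_1\ge\frac12$. Therefore
$$\|r(T)-m_{k+1}\|\le2M\int_{s_k}^Te^{-2(T-s)}h_1(s)\,ds\le4MJ_h(T)=4MD(x(T)).\tag{4}$$

Fix a disturbance. The simulated play reaches some $p_K\in\mathcal G$. Let $t^*=2\pi K+t_{N+1}$. If $z(t^*)\le34$, then $x(t^*)\in Q_{N+1}$ and we are done.

Otherwise let $t''<t^*$ be the first time with $z=34$, and let $t'>0$ be the last earlier time with $z=5$. Then $5\le z\le34$ on $[t',t'']$. The inequality $\frac d{dt}(35-z)\ge-(35-z)$ gives
$$t''-t'\ge\ln30>\pi+\tfrac14 .$$

**Case 1.** The interval $[t',t'']$ contains a time $2\pi k$. Then $1\le k\le K$. At that time $y=(m_k,a_k)$ and $w=a_k$, so (4) gives $x(2\pi k)\in Q_0$.

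**Case 2.** The interval lies in some $(2\pi k,2\pi(k+1))$. By its length, it contains $2\pi k+[\pi,\pi+\frac14]$. Since $t''<t^*$, we have $k<K$. Choose $j$ with $(p_k,a_{k+1})\in R_j$. Then $x(2\pi k+t_j)\in Q_j$. ∎

### C. From controllers to strategies

Given announcements $m_1,m_2,\dots\in\mathcal C^q$, define their *nominal disturbance* as follows. Put $h=g^*$ and $v_0=0$. On $2\pi k+[\frac\pi3,\frac{2\pi}3]$ put
$$v_1=\frac{m_{k+1}-e^{-4\pi}r(2\pi k)}{\kappa},\qquad\text{where }\ \kappa=\frac{e^{-8\pi/3}-e^{-10\pi/3}}2>\frac1{2M},$$
and put $v_1=0$ elsewhere. By induction, $r(2\pi k)=m_k$ for $k\ge1$. The numerator has norm at most 1, so this disturbance lies in $V$.

**Lemma 7.** Suppose that a causal controller solves $\Pi_\Gamma$ from $x_p$. Run it against the nominal disturbance and put
$$a_{k+1}=w(2\pi k+\pi)=\int_0^{2\pi k+\pi}u_1(t)\,dt .\tag{5}$$
This defines a strategy which shows that $p$ is weakly winning.

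*Proof.* By causality, $a_{k+1}$ depends only on $m_1,\dots,m_{k+1}$. Fix the announcements, and let $x$ be the resulting trajectory.

Since $z\equiv0$, this trajectory can meet $Q$ only in $Q_{N+1}$. Let it do so at time $t^*$. We have $J_h=0$ and $D(x(t^*))\ge0$, so Lemma 5 gives $g=g^*$ on $[0,t^*]$. By the definition of $U$, the register $y$ is then constant on each set $[2\pi k,2\pi k+\frac{7\pi}6]\cap[0,t^*]$. Hence there is a least $K$ with $y(2\pi K)\in\mathcal G$. Moreover, $2\pi K<t^*$, and $x$ does not meet $Q$ on $[0,2\pi K]$.

**Claim.** Let $T\in\pi\mathbb Z$ with $0<T\le2\pi K$. If $T/\pi$ is odd, then $(y(T),w(T))\in R$. If $T/\pi$ is even, then $y(T)=(r(T),w(T))$.

To prove the claim, change the disturbance by setting $v_0=35$ from time $T-\frac12$ on. Let $\tilde x$ be the new trajectory and $\tilde g$ the new value of the control $g$. By causality, $\tilde x=x$ up to time $T-\frac12$. Also $\tilde r=r$ at all times.

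Since $e^{\pi+1/2}>35$, we have $\tilde z(t)>34$ for all $t\ge T+\pi$. The controller must therefore bring $\tilde x$ into $Q$ at some time $\tilde t\in(T-\frac12,T+\pi)$. By Lemma 4, $\tilde t\in[T,T+\frac14]$ and $\tilde x(\tilde t)\in Q_j$ for some $j$.

Every $Q_j$ requires $D\ge0$, and still $h=g^*$. So Lemma 5 gives $D(\tilde x(\tilde t))=0$ and $\tilde g=g^*$ on $[0,\tilde t]$. By (3), the registers of $\tilde x$ are constant on $[T-\frac12,\tilde t]$, and those of $x$ are constant on $[T-\frac12,T]$. Hence
$$(\tilde y,\tilde w)(\tilde t)=(y,w)(T-\tfrac12)=(y,w)(T).$$

If $T/\pi$ is even, then $\tilde t=T$ and $j=0$. The definition of $Q_0$ with $D=0$ gives $y(T)=(r(T),w(T))$.

If $T=2\pi k+\pi$, then $j\ge1$ and $k<K$. As $y(T)=y(2\pi k)\notin\mathcal G$, we have $j\le N$. Thus $(y(T),w(T))\in R_j$. This proves the claim.

By induction on $k\le K$, the claim shows that the moves (5) are legal and that $p_k=y(2\pi k)$. Hence $p_K\in\mathcal G$. ∎

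### D. Making the plant asymptotically stable

**Proposition 2.** From a polyhedral game one can compute a stable problem $\Pi$ and an injective rational affine map $p\mapsto x_p$ such that, for $0<\tau\le1$,
$$p\text{ is winning}\ \Rightarrow\ x_p\in W_\tau(\Pi)\ \Rightarrow\ x_p\in W(\Pi)\ \Rightarrow\ p\text{ is weakly winning}.$$
In the last implication the strategy is given by the integral in (5). The same statement holds with an unconstrained problem.

*Proof.* The unconstrained case follows from Lemmas 6 and 7.

For the stable case, let $\eta=(\xi,w,y)$. In (1) it obeys an equation $\dot\eta=\mathbf A_0\eta+\mathbf B_0u$ that contains no disturbance. Add a state $\zeta$ and a control $u_3$, and replace this equation by
$$\dot\eta=\mathbf A_0\eta-3\eta+\zeta+\mathbf B_0u,\qquad\dot\zeta=-\zeta+u_3,\qquad\|u_3\|\le9M .$$
In each row of the new system matrix, the diagonal entry plus the absolute values of the other entries is at most $-1$. The input term of each row has absolute value at most $9M$. So the matrix is Hurwitz by Gershgorin's theorem, and the cube $X$ of radius $9M$ is invariant.

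Put
$$P=X\cap\{\zeta=3\eta\},\qquad Q'=\{(x,\zeta)\in P:\ x\in Q\},$$
and extend $x_p$ by $\zeta=3\eta$. As long as a trajectory stays in $P$, its $x$-part obeys (1). Hence deleting $u_3$ from a causal controller that enforces $P\,\mathbf U\,Q'$ leaves a causal controller that solves $\Pi_\Gamma$. Lemma 7 applies to it.

Conversely, under the controller of Lemma 6 we have $\|\eta\|\le M$ and $\|\dot\eta\|\le2M$. The course of $\eta$ on a sampling interval is known at the start of that interval. Thus $u_3=3(\eta+\dot\eta)$ is admissible for a $\tau$-controller, and it keeps $\zeta=3\eta$. ∎

**Remark 1.** For $\tau=\pi/6$, the controller of Lemma 6 is constant on each sampling interval. So the unconstrained construction also applies to sample-and-hold control with this period.

## V. Existence and construction of controllers

Each stable problem constructed in this section may be replaced by an unconstrained one, with the same proof.

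### A. The controllable sets

**Theorem 1.**

1. For every problem $\Pi$ and every rational $\tau>0$, the set $W_\tau(\Pi)$ is inductive.
2. From an inductive definition of $S\subseteq\mathcal C$ one can compute a stable problem $\Pi$ and an injective rational affine map $\iota:\mathbb R\to\mathbb R^n$ such that, for all $\alpha\in\mathcal C$ and $0<\tau\le1$,
$$\alpha\in S\iff\iota(\alpha)\in W_\tau(\Pi)\iff\iota(\alpha)\in W(\Pi).$$

*Proof.* (1) For $Y\subseteq\mathbb R^n$, let $\mathrm{Pre}(Y)$ be the set of states for which some $u\in A_\tau$ ensures, for every $v\in B_\tau$, one of the following:

- $P\,\mathbf U\,Q$ is fulfilled by time $\tau$;
- the trajectory stays in $P$ on $[0,\tau]$ and ends in $Y$.

An input can be coded by the values of its primitive at rational times. Integration by parts shows that the trajectory is computable from these codes and a code of the initial state. Hence, on codes, $\mathrm{Pre}$ is defined by a formula in which $Y$ occurs positively. Its least fixed point $Y_\infty$ is therefore inductive.

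For each $x\in Y_\infty$, choose an input that witnesses the first appearance of $x$ in the transfinite iteration of $\mathrm{Pre}$. Under these inputs, the ordinal stage of the sampled state decreases until the specification is fulfilled. So $Y_\infty\subseteq W_\tau(\Pi)$.

If $x\notin Y_\infty=\mathrm{Pre}(Y_\infty)$, then each control has a disturbance that defeats both alternatives. Either the specification has failed for good, or the trajectory avoids $Q$ and ends outside $Y_\infty$. Repeating this choice defeats any $\tau$-controller.

(2) Apply Proposition 1, then Lemma 2 with $q=1$, then Proposition 2. Let $\iota(\alpha)=x_p$, where $p$ is the position at the entry of $\theta$ with $\alpha$ in the register of the free variable. The other registers and $m$ are zero. These three results give a cycle of implications through the three statements. ∎

**Corollary 1.** There is one stable problem $\Pi_*$ such that the following hold for every $0<\tau\le1$.

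1. $W_\tau(\Pi_*)$ is not projective.
2. From each sentence of second-order arithmetic one can compute a rational state that, provably in ZFC, lies in $W_\tau(\Pi_*)$ if and only if the sentence is true.
3. There is a rational state $x_*$ for which "$x_*\in W_\tau(\Pi_*)$" holds in $L$ and fails after a Cohen real is added. This statement is thus independent of ZFC.

*Proof.* Apply Theorem 1(2) to $\mathit{Tr}$. Since $\mathit{Tr}=\mathcal C\cap\iota^{-1}(W_\tau(\Pi_*))$, Lemma 1 gives (1). For (2), send the sentence $\psi_l$ to $\iota(0^l10^\omega)=\iota(2\cdot3^{-l-1})$. For (3), take the sentence "every real is in $L$" and use (S1) and (S2). ∎

**Remark 2.** By (2) and Tarski's theorem on the undefinability of truth, the set of rational points of $W_\tau(\Pi_*)$ is not definable in second-order arithmetic. Suppose that one computes a sequence of finite abstractions and transformed specifications from each initial state. Then no criterion such as "some abstraction has a controller", or "all but finitely many have one", characterizes controllability. So (TP-1) cannot be restored for exact specifications, even in the limit of refinement.

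### B. Controllers that cannot be constructed

**Theorem 2.** There are a stable problem and a rational initial state with the following properties, for $0<\tau\le1$.

1. Some $\tau$-controller solves the problem from this state.
2. No projective $\tau$-controller does so.
3. It is consistent with ZFC that no such controller is definable from ordinals and a real.
4. It is consistent with ZF+DC that no such controller exists.

*Proof.* Let $\Phi$ be as in Lemma 1, and let $\bar l$ be the index of the formula obtained by negating $\psi_l$ and pushing the negation to the atoms. Let $\mathit{Th}(\alpha,\beta)$ be
$$\forall l\ \big[(\beta[l]=1\wedge Z(0^l1\alpha))\vee(\beta[l]=0\wedge Z(0^{\bar l}1\alpha))\big].$$
This is positive in $Z$. For $Z=\mathit{Tr}$, it says that $\beta[l]=1$ exactly when $0^l1\alpha\in\mathit{Tr}$. Using (S1), put
$$\theta=\forall\alpha\,\exists\beta\,\exists\gamma\ \big[\mathit{Th}(\alpha,\beta)\wedge\big(\gamma\notin L[\alpha]\ \vee\ \forall\delta\ \delta\in L[\alpha]\big)\big].$$
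The sentence $\theta$ is true. Build the problem from $(\theta,\Phi)$ as in Theorem 1, and start at the entry of $\theta$ with all registers zero. This gives (1).

Let $f$ be any solving $\tau$-controller, and let $\alpha\in\mathcal C$. Give the strategy (5) the announcements $\alpha,0,0,\dots$. It cannot choose $\mathrm{Out}(\alpha)$, since it would lose there. So after a fixed number of rounds it reaches the bracketed subformula of $\theta$, with witnesses $\beta=F(\alpha)$ and $\gamma=F'(\alpha)$.

Both witnesses lie in $\mathcal C$, since Environment could otherwise have won by choosing $\mathrm{In}$. By Proposition 1 they satisfy the bracketed subformula. Only finitely many sampling intervals are involved, so $F$ and $F'$ are finite compositions of $f$ with continuous maps.

(2) If $f$ were projective, then $F$ would be projective. But $0^l1\alpha\in\mathit{Tr}$ if and only if $F(\alpha)[l]=1$. This contradicts Lemma 1.

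(3) We use Lévy's homogeneity argument [17]. Work in the extension of $L$ by $\omega_1$ Cohen reals. Suppose that $f$ is definable from ordinals and a real $c$, which we may take to code $\tau$ as well. Choose $\alpha$ for $c$ as in (S3).

Since $c\in L[\alpha]$, the real $F'(\alpha)$ is definable from elements of $L[\alpha]$. By (S2), it lies in $L[\alpha]$. Also by (S2), some real lies outside $L[\alpha]$. The choice of $\theta$ then requires $F'(\alpha)\notin L[\alpha]$, a contradiction.

(4) Consider $L(\mathbb R)$ in the same extension. Inputs and trajectories are coded by reals, so a solving controller in $L(\mathbb R)$ is also one in the extension. By (S4) it is definable from ordinals and a real, which (3) excludes. ∎

In particular, no controller for this instance can be obtained from a finite-state strategy through Borel quantization and refinement maps.

### C. Decentralized controllers and the continuum hypothesis

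**Definition 5.** Suppose that $U=U_0\times U_1\times U_2$, and that one state coordinate is assigned to each of the indices 1 and 2. A *decentralized $\tau$-controller* is a $\tau$-controller $(f_0,f_1,f_2)$ in which $f_j$, for $j=1,2$, depends only on the sampled history of its assigned coordinate. The three components are called *stations*. Station 0 may use the whole sampled history.

Two stations that cannot communicate express a branching quantifier in the sense of Henkin [22].

**Proposition 3.** From a $Z$-free formula $\chi(\alpha_1,\alpha_2,\beta_1,\beta_2)$ one can compute a stable problem with three stations and a rational initial state such that the following are equivalent for $0<\tau\le1$.

1. Some decentralized $\tau$-controller solves the problem from this state.
2. There are $F_1,F_2:\mathcal C\to\mathcal C$ such that $\chi(\alpha_1,\alpha_2,F_1(\alpha_1),F_2(\alpha_2))$ holds for all $\alpha_1,\alpha_2\in\mathcal C$.

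*Proof.* Take the game for $\chi$ with $q=4$, and start with all registers zero. Precede it by a prologue that is executed once. The first round has a single legal move. The second copies all four entries of $m_1$ into the registers $\alpha_1,\alpha_2,\beta_1,\beta_2$. Controller may then run $\mathrm{Out}(\alpha_1)$ or $\mathrm{Out}(\alpha_2)$. If Controller declines, Environment chooses among $\mathrm{In}(\beta_1)$, $\mathrm{In}(\beta_2)$ and the entry of $\chi$.

By Section III, the position $p_1$ with $m_1=(\alpha_1,\alpha_2,\beta_1,\beta_2)\in I^4$ has two properties.

- (a) It is winning if $(\alpha_1,\alpha_2)\notin\mathcal C^2$, or if $m_1\in\mathcal C^4$ and $\chi(m_1)$ holds.
- (b) If it is weakly winning and $(\alpha_1,\alpha_2)\in\mathcal C^2$, then $m_1\in\mathcal C^4$ and $\chi(m_1)$ holds.

Now change the plant of Proposition 2 in one respect. The disturbance $v_1$ drives only $r[1]$ and $r[2]$. For $j=1,2$, station $j$ observes $r[j]$ and controls
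$$\dot r[2+j]=-2r[2+j]+u^{(j)},\qquad|u^{(j)}|\le2M .$$
All former controls belong to station 0. The system matrix, the bounds (2), the sets $X$ and $P$, and the target are unchanged.

(2)⇒(1). Extend $F_j$ by zero outside $\mathcal C$. At the instant $s_0$ of Lemma 6, station $j$ computes
$$\alpha_j=e^{-2(2\pi-s_0)}r[j](s_0).$$
On $[\frac{4\pi}3,\frac{5\pi}3]$ it applies the constant input that gives $r[2+j](2\pi)=F_j(\alpha_j)$. At other times it applies zero. The gain of this interval exceeds $\kappa$, so the input is admissible.

Station 0 acts as in Lemma 6 and Proposition 2, with one change. For the last two entries of $m_k$ it uses the true values
$$r[2+j](2\pi k)=e^{-4\pi(k-1)}F_j(\alpha_j),$$
which it knows from time $s_0$ on. By (a), it can follow a winning strategy from $p_1$. Estimate (4) still holds, because the last two entries have no error. The rest of the proof of Lemma 6 is unchanged.

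(1)⇒(2). Use nominal disturbances for the first two entries of $r$. The signal $r[2+j]$ is determined by the signal $r[j]$. On $[0,2\pi]$ the latter is determined by the prescribed value $r[j](2\pi)=\alpha_j\in\mathcal C$. We may therefore define $F_j(\alpha_j)=r[2+j](2\pi)$.

Neither $v_0$ nor station 0 influences $r$. Hence the identity $\tilde r=r$ in the proof of Lemma 7 remains valid. That proof shows that the moves (5), with $m_k=r(2\pi k)\in I^4$, form a legal play that reaches $\mathcal G$.

Each move $a_k$ depends only on the first two entries of $m_1,\dots,m_k$. For $k\ge2$, the game ignores the last two entries of $m_k$. Thus, for any $\alpha_1,\alpha_2\in\mathcal C$, the position $p_1$ with
$$m_1=(\alpha_1,\alpha_2,F_1(\alpha_1),F_2(\alpha_2))$$
is weakly winning. Now (b) gives (2). ∎

**Theorem 3.** There are a stable problem with three stations and a rational initial state such that, for every $0<\tau\le1$, some decentralized $\tau$-controller solves the problem from this state if and only if the continuum hypothesis holds.

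*Proof.* Apply Proposition 3 to
$$\chi=\exists l\ \big(\alpha_2=(\beta_1)_l\ \vee\ \alpha_1=(\beta_2)_l\big).$$
Condition (2) then says that there are countable sets $C_1(\alpha),C_2(\alpha)\subseteq\mathcal C$ such that
$$\alpha_2\in C_1(\alpha_1)\quad\text{or}\quad\alpha_1\in C_2(\alpha_2)\qquad\text{for all }\alpha_1,\alpha_2\in\mathcal C.\tag{6}$$
This is Sierpiński's form of CH [18], and we recall the argument.

Under CH, well-order $\mathcal C$ in type $\omega_1$. Let $C_1(\alpha)=C_2(\alpha)$ consist of $\alpha$ and its predecessors. Then (6) holds.

If CH fails, take $Y\subseteq\mathcal C$ of cardinality $\aleph_1$. There is $\alpha_2\in\mathcal C$ outside $\bigcup_{\alpha\in Y}C_1(\alpha)$, and there is $\alpha_1\in Y\setminus C_2(\alpha_2)$. This pair violates (6). ∎

**Remark 3.** The restriction on information is essential. For rational $\tau$, the iteration in Theorem 1(1) has the same stages in a model and in any forcing extension that adds no reals. By (S5), such an extension can turn CH from false to true. So, for rational $\tau$, no centralized instance with a rational initial state is provably equivalent to CH in ZFC.

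## VI. Conclusion and future work

Exact reachability control of linear systems with disturbances has the full complexity of inductive definitions over the reals, even when all data are rational and all sets are convex. Whether a controller exists can depend on the model of set theory, and a controller that provably exists may have no projective description. A loss of exactness, such as the margins of [1] and [4], is therefore unavoidable in any general method based on finite abstractions.

The examples rely on exact contact between a trajectory and the boundary of a closed target. We claim no robustness to changes in the data, so the results do not conflict with the robust decidability proved in [4].

Three questions remain open. First, our asymptotically stable examples need a state constraint with empty interior, while our unconstrained examples are only Lyapunov stable. We do not know whether asymptotic stability and the absence of state constraints can be achieved together. Second, we have not tried to minimize the state dimension, and the least dimension with a non-Borel controllable set is unknown to us. Third, we do not know whether two stations suffice in Theorem 3.

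## References

[1] J. Zhang, Z. Zhu and J. Yang, "Linear time logic control of linear systems with disturbances," arXiv:1212.6610, 2012.

[2] P. Tabuada and G. J. Pappas, "Linear time logic control of discrete-time linear systems," *IEEE Trans. Automat. Control*, vol. 51, 2006.

[3] G. Pola and P. Tabuada, "Symbolic models for nonlinear control systems: Alternating approximate bisimulations," *SIAM J. Control Optim.*, vol. 48, 2009.

[4] J. Liu, "Robust decidability of sampled-data control of nonlinear systems with temporal logic specifications," arXiv:1903.06368, 2019.

[5] L. S. Pontryagin, "Linear differential games I, II," *Soviet Math. Dokl.*, vol. 8, 1967.

[6] D. P. Bertsekas and I. B. Rhodes, "On the minimax reachability of target sets and target tubes," *Automatica*, vol. 7, 1971.

[7] N. Fijalkow, J. Ouaknine, A. Pouly, J. Sousa-Pinto and J. Worrell, "On the decidability of reachability in linear time-invariant systems," *Proc. HSCC*, 2019; arXiv:1802.06575.

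[8] M. Dantam and A. Pouly, "On the decidability of reachability in continuous time linear time-invariant systems," *Proc. HSCC*, 2021; arXiv:2006.09132.

[9] G. Ibragimov, B. Khoussainov and A. Pauly, "Computability aspects of differential games in Euclidian spaces," arXiv:1903.00688, 2019.

[10] A. Platzer, "Differential game logic," *ACM Trans. Comput. Logic*, vol. 17, 2015.

[11] O. Finkel, "The determinacy of context-free games," *J. Symbolic Logic*, vol. 78, 2013.

[12] S. Ben-David, P. Hrubeš, S. Moran, A. Shpilka and A. Yehudayoff, "Learnability can be undecidable," *Nature Machine Intelligence*, vol. 1, 2019.

[13] Y. N. Moschovakis, *Elementary Induction on Abstract Structures*. North-Holland, 1974.

[14] D. Harel and D. Kozen, "A programming language for the inductive sets, and applications," *Information and Control*, vol. 63, 1984.

[15] C. Moore, "Unpredictability and undecidability in dynamical systems," *Phys. Rev. Lett.*, vol. 64, 1990.

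[16] P. Koiran, M. Cosnard and M. Garzon, "Computability with low-dimensional dynamical systems," *Theoret. Comput. Sci.*, vol. 132, 1994.

[17] A. Lévy, "Definability in axiomatic set theory I," in *Logic, Methodology and Philosophy of Science*. North-Holland, 1965.

[18] W. Sierpiński, *Hypothèse du continu*. Monografje Matematyczne, 1934.

[19] T. Jech, *Set Theory*, 3rd ed. Springer, 2003.

[20] K. Kunen, *Set Theory: An Introduction to Independence Proofs*. North-Holland, 1980.

[21] D. Monniaux, "On the decidability of the existence of polyhedral invariants in transition systems," *Acta Informatica*, vol. 56, 2019.

[22] L. Henkin, "Some remarks on infinitely long formulas," in *Infinitistic Methods*. Pergamon, 1961.
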